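# Range-Efficient F₀ Estimation in Optimal Space in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study range-efficient $F_0$ estimation for insertion-only streams of axis-parallel boxes in $[U]^d$, where $d$ is any constant. For $\varepsilon^{-2}\log\frac1\delta\le U^d$, we give an $(\varepsilon,\delta)$-approximation algorithm on the word RAM that uses $O(\varepsilon^{-2}\log\frac1\delta+\log U)$ bits and processes each box in worst-case time $O(\log^{d-1}\frac1\varepsilon\cdot(\log U+\log\frac1\delta\log\log U))$. For large $U$, this space is necessary even when every box is a single point. For $d=1$, both bounds improve those of Sun and Poon. For $d\ge2$, the earlier algorithms known to us use more space and spend time polynomial in $1/\varepsilon$ on each box. A query takes time within polylogarithmic factors of the space bound.

## 1 Introduction

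**Problem.** Write $[U]=\{0,\dots,U-1\}$ and fix $d\ge1$. The input is a stream $r_1,\dots,r_n$ of boxes in $[U]^d$, each a product of $d$ integer intervals. Let $F_0=|r_1\cup\dots\cup r_n|$. An algorithm $(\varepsilon,\delta)$-approximates $F_0$ if its output $Z$ satisfies $\Pr[|Z-F_0|>\varepsilon F_0]\le\delta$. It is *range-efficient* if it handles a box without visiting all of its points. The stream is fixed independently of the algorithm's random choices.

**Motivation.** For $d=1$, the problem arises in counting triangles [3] and in computing dominance norms [7, 20]. For $d\ge2$, it is the streaming form of Klee's measure problem, and it counts the records covered by a sequence of selections on several attributes. A stream of points is a special case. It is therefore natural to ask whether boxes need more memory than points, and whether higher accuracy must make each update much slower.

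**Related works.** For single items and constant $\delta$, Kane, Nelson and Woodruff [15] obtained $O(\varepsilon^{-2}+\log U)$ bits. Błasiok [5] obtained $O(\varepsilon^{-2}\log\frac1\delta+\log U)$ bits for general $\delta$, and Karayel [16] did so with a mergeable sketch. This is optimal when $U$ is large enough in terms of $\varepsilon$ and $\delta$ [1, 13].

Bar-Yossef, Kumar and Sivakumar [3] introduced the problem for intervals. Pavan and Tirthapura [20] reduced the amortized update time, and Sun and Poon [22] reduced the worst-case update time. Both papers use $O(\varepsilon^{-2}\log U\log\frac1\delta)$ bits.

For boxes, Tirthapura and Woodruff [24] gave an algorithm with update time polynomial in $1/\varepsilon$ and $\log^dU$; see [17, Remark 1.8] for the corrected bound. Sharma et al. [21] gave $(\varepsilon,\delta)$-approximations for restricted rectangles. Meel, Vinodchandran and Chakraborty [17] made the dependence on $d$ polynomial. Later work, including Nandi et al. [18], removed the dependence on $n$. These sampling algorithms store at least about $\varepsilon^{-2}$ points and compare them with every arriving box. Bhore et al. [4] treat deletions and suffix queries. Offline, Bringmann et al. [6] approximate the volume in time $O((n+\varepsilon^{-2})\log^{O(d)}n)$.

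**Results.** We prove the following theorem. Throughout, hidden constants depend on $d$.

**Main Theorem.** *Fix $d\ge1$. Let $U\ge4$, $0<\varepsilon,\delta\le\frac12$ and $\varepsilon^{-2}\log\frac1\delta\le U^d$. On a word RAM with $\Theta(\log U)$-bit words, $F_0$ of an insertion-only stream of boxes in $[U]^d$ can be $(\varepsilon,\delta)$-approximated using*
$$O\big(\varepsilon^{-2}\log\tfrac1\delta+\log U\big)\ \text{bits}$$
*and worst-case update time*
$$O\big(\log^{d-1}\tfrac1\varepsilon\cdot(\log U+\log\tfrac1\delta\log\log U)\big).$$
*A query takes time $O\big(\log^{d-1}\frac1\varepsilon\cdot(\varepsilon^{-2}\log\frac1\delta+\log U+\log\frac1\delta\log\log U)\big)$.*

The space bound includes all random seeds and working memory. If the condition on $\varepsilon^{-2}\log\frac1\delta$ fails, that much space already holds the whole grid as a bit vector.

**Table 1.** Algorithms for range-efficient $F_0$ estimation, with $L=\log\frac1\delta$.

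| Algorithm | Dimension | Space in bits | Update time |
|---|---|---|---|
| [20] | 1 | $O(\varepsilon^{-2}L\log U)$ | $O(L\log\frac U\varepsilon)$, amortized |
| [22] | 1 | $O(\varepsilon^{-2}L\log U)$ | $O(L\log\frac1\varepsilon\log U)$ |
| [24] | fixed $d$ | $\mathrm{poly}(\frac1\varepsilon,L,\log U)$ | $\mathrm{poly}(\frac1\varepsilon,L,\log U)$ |
| [17] | any $d$ | $O(\varepsilon^{-2}d\log U\log\frac n\delta)$ | $\varepsilon^{-2}d\log U\cdot\mathrm{polylog}\frac{n}{\varepsilon\delta}$ |
| This paper | fixed $d$ | $O(\varepsilon^{-2}L+\log U)$ | $O(\log^{d-1}\frac1\varepsilon\,(\log U+L\log\log U))$ |

In particular, rectangles can be processed within the worst-case time that [22] needs for intervals, and in optimal space. There are two costs. Our queries are slower than those of [20, 22], which keep an estimate ready. Also, unlike [17, 18], we need $d$ to be constant.

Several ingredients come from earlier work:

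- Sampling ranges with a linear hash function comes from [20].
- The occupied-bins estimator, its two-stage hashing and its moving cut-off level come from [2, 15].
- Seeding repetitions by an expander walk comes from [5], and batching updates was used in [14].
- The observation that boxes of very different shapes barely overlap is from [6].
- Our sample is a randomized Halton point set [10]. Owen and Pan [19] bound the variance of Halton points under a different randomization.

## 2 Preliminaries

**Model and parameters.** Logarithms are to base 2 unless marked otherwise, and $u=\lceil\log U\rceil$. Arithmetic, bitwise operations and drawing a random word take constant time. So does finding the highest or lowest set bit of a word [9]. Short fields are packed into words.

Let $K=2^\kappa$ be the least power of 4 with $K\ge C/\varepsilon^2$, where $C=C(d)$ is sufficiently large. Let $R=\Theta(\log\frac1\delta)$ be odd, with a sufficiently large constant, and put
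$$B=\min\{K,\lceil RK/u\rceil\}.$$
Then $\kappa=O(u)$, $Bu=O(RK+u)$ and $RK/B\le R+u$.

**Cells and residue classes.** Let $p_1,\dots,p_{d-1}$ be the first $d-1$ odd primes, and let $p_d=2$. Let $M_j=p_j^{e_j}$ be the least power of $p_j$ that is at least $U$. Put
$$P=\prod_jp_j,\qquad M=\prod_jM_j,\qquad m=\lceil\log M\rceil=O(u).$$
We work in the grid $\prod_j[M_j]$. A *cell of scale $k$* in coordinate $j$ is an interval $[zp_j^k,(z+1)p_j^k)\subseteq[M_j]$ with $z$ an integer.

Let $\rho_j$ reverse the $e_j$ base-$p_j$ digits of its argument. It maps a cell of scale $k$ onto a residue class modulo $p_j^{e_j-k}$. Define $\varphi(x)\in\mathbb Z_M$ by $\varphi(x)\equiv\rho_j(x_j)\pmod{M_j}$ for all $j$. By the Chinese remainder theorem, $\varphi$ is a bijection. It maps a product of cells of volume $v$ onto a residue class modulo the divisor $M/v$ of $M$.

**Hash functions.** Choose $a',b\in\mathbb Z_M$ uniformly and independently. Put $a=1+Pa'$, which is a unit modulo $M$, and
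$$h(x)=(a\varphi(x)+b)\bmod M.$$
For $0\le t\le m$, define
$$T_t=\min\{M,2^{m-t}\},\qquad \pi_t=T_t/M,\qquad S_t=\{x:h(x)<T_t\}.$$
Thus $S_0$ is the whole grid, the sets $S_t$ are nested, and $2^{-t}\le\pi_t<2^{1-t}$. The *level* of $y\in[M]$ is the largest $t\le m$ with $y<T_t$. It is computable in constant time.

The function $h$ is not pairwise independent, but it obeys a similar variance bound.

**Lemma 1.** *For every set $A$ in the grid, $X=|A\cap S_t|$ satisfies $\mathrm E[X]=\pi_t|A|$ and $\mathrm{Var}[X]\le P\pi_t|A|$.*

*Proof.* Identify $A$ with $\varphi(A)$. Put $T=T_t$ and $\zeta=e^{2\pi i/M}$, and define
$$\alpha(\xi)=\sum_{x\in A}\zeta^{\xi x},\qquad\beta(\xi)=\sum_{0\le y<T}\zeta^{-\xi y}.$$
Fourier inversion gives $X=\frac1M\sum_{\xi\in\mathbb Z_M}\beta(\xi)\alpha(a\xi)\zeta^{\xi b}$. The functions $b\mapsto\zeta^{\xi b}$ are orthonormal. Hence the mean of $X$ is $T|A|/M$ for every $a$, and
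$$\mathrm{Var}[X]=\frac1{M^2}\sum_{\eta\ne0}|\alpha(\eta)|^2\;\mathrm E_a\,|\beta(a^{-1}\eta)|^2.\tag1$$

Fix $\eta\neq0$, and let $H$ be the additive subgroup it generates, of order $D$. The multiplier $a$ is uniform in the multiplicative group $1+P\mathbb Z_M$, so $a^{-1}$ is too. Thus $a^{-1}\eta$ is uniform on $\eta+PH$. This set lies in $H\setminus\{0\}$ and has at least $D/P$ elements.

Let $n_r$ count the $y\in[T]$ with $y\equiv r\pmod D$, and let $\theta\le T/D$ be the fractional part of $T/D$. Each $n_r$ is $\lfloor T/D\rfloor$ or $\lceil T/D\rceil$. Parseval's identity on $\mathbb Z_D$ gives
$$\sum_{\xi\in H\setminus\{0\}}|\beta(\xi)|^2=D\sum_{r\in[D]}(n_r-T/D)^2=D^2\theta(1-\theta)\le DT.$$
So each expectation in (1) is at most $PT$. Since $\sum_\eta|\alpha(\eta)|^2=M|A|$, the lemma follows. □

The algorithm obtains $a'$ and $b$ by reducing two random $(m+2)$-bit numbers modulo $M$. This multiplies the probability of any event by at most $(5/4)^2<2$.

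We use two further hash functions.

- $g:[M]\to[K^3]$ is pairwise independent, with an $O(u)$-bit seed and constant evaluation time [8].
- $G:[K^3]\to[K]$ is a double tabulation function with six input characters and 36 intermediate characters, all from $[\sqrt K]$. It occupies $O(\sqrt K\log K)$ bits and takes constant time to evaluate. By [23, Theorem 1 and Lemma 2], with probability $1-o(1)$ as $K\to\infty$, its first tables are such that $G$ is $\lfloor K^{1/60}\rfloor$-wise independent over the choice of its second tables.

For large $C$, the function $G$ is therefore $(3\kappa+3)$-wise independent with probability at least $0.99$. The next lemma is a form of the estimate in [2, 15].

**Lemma 2.** *Hash $s\le K/2$ distinct keys into $K$ bins with a $(3\kappa+3)$-wise independent function. Let $Y$ be the number of occupied bins, and let*
$$\hat s(Y)=\frac{\ln(1-Y/K)}{\ln(1-1/K)}.$$
*Then $|\hat s(Y)-s|\le40s/\sqrt K$ with probability at least $0.99$.*

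*Proof.* The case $s=0$ is clear. Otherwise put $E=K-Y$ and $\theta=(1-1/K)^s$.

Under full independence, $E$ has mean $K\theta$. Rehashing one key changes $E$ by at most 1, and changes it with probability at most $2s/K$. The Efron–Stein inequality bounds the variance by $s^2/K$.

Now assume only $k$-wise independence, with $k=3\kappa+3$. The probability that one or two given bins are empty lies between the inclusion–exclusion sums of orders $k-1$ and $k$. These sums are the same as under full independence, and they differ by at most $\binom sk(2/K)^k\le1/k!\le K^{-3}/4$. Expanding the square,
$$\mathrm E[(E-K\theta)^2]\le s^2/K+3K^2\cdot K^{-3}/4\le2s^2/K.$$
So $|E-K\theta|\le20s/\sqrt K$ with probability at least $0.99$. Both $E/K$ and $\theta$ are at least $\frac12$, and $|\ln(1-1/K)|\ge1/K$. Hence $|\hat s(Y)-s|\le2|E-K\theta|$. □

**Repetition.** A *trial* has a seed of $O(u)$ bits and possibly some private random bits, which are independent between trials. Suppose a fixed rule declares a trial *bad* from its seed and private bits.

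**Lemma 3.** *The seeds of $R$ trials can be drawn in time $O(R)$, stored in $O(u+R)$ bits and read in order in constant time each, with the following guarantee. If a trial with a uniform seed is bad with probability $p\le\frac14$, then at least half of the trials are bad with probability at most $\min\{2p,3e^{-cR}\}$. Here $c>0$ is an absolute constant.*

*Proof.* Use the vertices of a random walk, with a uniform start, on the Margulis–Gabber–Galil graph on $(\mathbb Z/2^v\mathbb Z)^2$, where $v=O(u)$. This graph is 8-regular, and a step takes constant time. Its nontrivial normalized eigenvalues have absolute value at most $\lambda=5\sqrt2/8$ [12, Theorem 8.2].

Each seed is uniform, so Markov's inequality gives the bound $2p$.

Let $f(\omega)$ be the probability that a trial is bad given its seed $\omega$. For a $[0,1]$-valued function, the average over an $R$-vertex walk deviates from the mean by $\tau$ or more with probability at most $2e^{-\tau^2(1-\lambda)R/4}$ [11]. Apply this to $f$ with $\tau=\frac18$. Given the walk, the trials are independent. By Hoeffding's inequality, the bad fraction exceeds the average of $f$ by $\frac18$ or more with probability at most $e^{-R/32}$. □

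## 3 Algorithm for Range-Efficient F₀ Estimation

We begin with an outline. The sketch records which bins are hit by the roughly $K$ sampled points in the union. One box may contain most of these points, so inserting boxes one at a time would be slow. We instead collect $B$ boxes and rewrite them as $O(\kappa^{d-1})$ lists, each of which has little internal overlap. Under $\varphi$, a list is covered by $O(B)$ arithmetic progressions, and its sampled points can be listed in about $K$ steps. A separate counter chooses the sampling level.

**Forming bundles.** A *slab* is a box $C_1\times\dots\times C_{d-1}\times I$, where the $C_j$ are cells and $I$ is any interval. A *bundle* is a nonempty list of $O(B)$ slabs whose total volume $W$ is at most twice the volume of their union.

We first round every box. In each coordinate $j<d$, extend a side of length $l$ to the smallest interval containing it that is a union of cells of scale
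$$k=\max\{0,\lfloor\log_{p_j}(l/K)\rfloor\}.$$
Each end moves by at most $l/K$. Let $A$ be the union of all rounded boxes, and let $F=|A|$.

**Lemma 4.** $F_0\le F\le(1+\varepsilon/8)F_0$.

*Proof.* Round one coordinate $j$ at a time, and consider a line parallel to axis $j$. The same boxes meet this line before and after the rounding. Let $J$ be a maximal run of covered points on the line. Every interval contributing to $J$ has length at most $|J|$, so $J$ grows by at most $|J|/K$ at each end. Summing over runs and lines, the union grows by a factor of at most $1+2/K$. Finally, $(1+2/K)^{d-1}\le1+\varepsilon/8$ for large $C$. □

**Lemma 5.** *Any batch of at most $B$ rounded boxes can be rewritten as at most $(3\kappa)^{d-1}$ bundles with the same overall union. The bundles can be produced one at a time in $O(Bu)$ bits, spending $O(Bu)$ time on each of $(3\kappa)^{d-1}$ candidates.*

*Proof.* Partition each rounded side, for $j<d$, into its maximal cells. There are at most $2(p_j-1)$ of each scale. The side consists of at most $p_jK+2\le p_j^2K$ cells of scale $k$, so the scales that occur lie in $[k,k+\kappa+2]$. Taking products partitions the box into slabs.

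The *class* of a slab is the vector of its $d-1$ scales modulo $3\kappa$. In a given class, a box uses at most one scale in each coordinate, so it contributes at most $2^dP$ slabs. These can be computed in time $O(u)$.

For one class, collect these slabs from all boxes of the batch. Sort them by their first $d-1$ sides and then by the left end of the last side. Merge slabs whose first $d-1$ sides agree and whose last sides intersect. This takes time $O(Bu+B\log B)=O(Bu)$. Skip the class if it is empty.

Let $V$ be the volume of the union of the resulting slabs. Two distinct slabs with the same scales are now disjoint. Suppose instead that $Q$ has a smaller scale than $Q'$ in coordinate $j$. The scales differ by at least $3\kappa$, so
$$|Q\cap Q'|\le p_j^{-3\kappa}|Q'|\le V/K^3.$$
There are at most $2^dPK$ slabs. By inclusion–exclusion,
$$W\le V+(2^dPK)^2V/K^3\le2V$$
for large $C$. □

**Listing the samples of a bundle.** We *prepare* a slab $Q$ with last side $I$ as follows. At most two cells of scale $\lceil\log|I|\rceil$ meet $I$. They give at most two products of cells that together cover $Q$, each of volume less than $2|Q|$. For each product, record its residue class $r\bmod D$ under $\varphi$, and the two endpoints of $I$ with their bits reversed. We call this record a *progression*. Preparing a bundle takes time $O(Bu)$ and does not involve $h$.

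The procedure `List` takes a prepared bundle, a function $h$ and a level $\ell$. It uses $4\kappa$ buckets for the levels $\ell,\dots,\ell+4\kappa-1$. The last bucket also receives all higher levels.

1. Compute $a^{-1}\bmod2^u$.
2. Give each progression the value $y=(ar+b)\bmod D$. If $y<T_\ell$, put the progression in the bucket for the level of $y$.
3. Empty the buckets from the highest to the lowest. On removing a progression:
   - report $y$ if the point $h^{-1}(y)$ has its last coordinate in $I$;
   - replace $y$ by $y+D$, and reinsert the progression according to its new level if $y<T_\ell$.

**Theorem 1.** *Let $\ell\le t\le\min\{m,\ell+4\kappa-1\}$. When bucket $t$ has been emptied, the values reported so far are exactly the $h(x)$ with $x\in S_t$ in the union of the bundle, possibly with repetitions. The procedure takes time $O(B+\kappa+\log u+W2^{-\ell})$ and uses $O(Bu+K)$ bits.*

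*Proof.* Since $a$ is a unit and $D\mid M$, the map $z\mapsto az+b$ takes the class $r\bmod D$ onto the class $ar+b\bmod D$. Each progression runs through the latter class in increasing order, and hence in nonincreasing order of level. The test in step 3 removes exactly the points outside the slab. This proves the first claim.

A progression of volume $v=M/D$ produces at most $1+\pi_\ell v$ values. The volumes sum to at most $4W$, so there are $O(B+W2^{-\ell})$ values in all.

Each test takes constant time. Indeed, $M_d=2^u$, so the reversed last coordinate of $h^{-1}(y)$ is $a^{-1}(y-b)\bmod2^u$. Two numbers can be compared from their reversals by inspecting the lowest bit at which the reversals differ.

Step 1 takes $O(\log u)$ Newton iterations $z\leftarrow z(2-az)$, starting from $z=1$. The buckets are linked lists with $O(\kappa)$-bit pointers. □

**Algorithm and complexity analysis.** Put
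$$C_1=2^{15}P^2,\qquad\gamma=\lceil\log(2600\,C_1)\rceil,\qquad\ell(q)=\max\{0,q-\kappa+\gamma\}.$$
We take $C$ large enough that $\kappa\ge\gamma$. The state has two parts, which use independent randomness.

The *counter* is an integer $q\in\{0,\dots,m\}$, initially 0, together with $R$ test functions of the same form as $h$ and $R$ flags. To *restart* the counter is to clear the flags and draw fresh test functions by Lemma 3. It is restarted once at the beginning.

The *sketch* has a current level $\ell$, initially 0, and $R$ trials. Each trial has functions $h$ and $g$, whose seeds are drawn once by Lemma 3, and a private function $G$. The *bin* of a point $x$ is $G(g(h(x)))$.

For each $t\le m$ with $\ell\le t<\ell+4\kappa$, a trial stores a set of bins called *row $t$*. The capacity of row $\ell+j$ is
$$\mathrm{cap}(j)=K/2^{1+\lfloor j/4\rfloor}.$$
Rows above this range are regarded as empty, and all rows are initially empty.

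Boxes are collected in batches of $B$, rounded, and turned into bundles by Lemma 5. A bundle of total volume $W$ is prepared and then processed as follows.

1. If $W>2^{q+1}$, set $q\leftarrow\lceil\log W\rceil-1$ and restart the counter. The value of $q$ after this step is the *label* of the bundle.
2. Set $\ell\leftarrow\ell(q)$ and discard the rows below $\ell$. In each trial, add to each stored row $t$ the bins of the points of $S_t$ in the bundle. If a row exceeds its capacity, make it empty.
3. For each test function, set its flag if its sample $S_q$ meets the bundle.
4. If $q<m$ and more than half of the flags are set, increase $q$ by 1 and restart the counter.

Since $W\le2M$, we always have $q\le m$. Labels never decrease, and a bundle with label $q$ has $W\le2^{q+1}$.

To answer a query, finish all pending work and process the incomplete batch. Let $Y$ be the median, over the trials, of the size of row $\ell$. Return $\hat s(Y)/\pi_\ell$, computed to relative error $\varepsilon/8$.

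**Theorem 2.** *The algorithm always uses $O(\varepsilon^{-2}\log\frac1\delta+\log U)$ bits.*

*Proof.* Store each row in increasing order, encoding a gap $z$ in $O(1+\log z)$ bits. By concavity, a set of at most $s$ bins takes $O(s\log(2K/s))$ bits. So row $\ell+j$ fits in a slot of $O(K(j+1)2^{-j/4})$ bits. These slots total $O(K)$ bits per trial, as do the tables of $G$.

The two expander walks and the flags take $O(u+R)$ bits. The buffered boxes, the current bundle and `List` take $O(Bu+K)$ bits. The next proof uses a further $O(RK)$ bits of working space. Everything else occupies $O(1)$ words. Since $Bu=O(RK+u)$, the total is $O(RK+u)$. □

**Theorem 3.** *The worst-case update time is $O(\kappa^{d-1}(u+R\log u))$. The query time is $O(\kappa^{d-1}(RK+u+R\log u))$.*

*Proof.* Consider step 2 for one trial. Run `List` at level $\ell$, and mark the bin $G(g(y))$ of each reported value $y$ in a $K$-bit vector. Since $W2^{-\ell}\le2K$ and $B\le K$, this takes time $O(K+\log u)$.

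When bucket $t$ has been emptied, the vector contains exactly the bins to be added to row $t$. Copy the vector and mark the old entries of row $t$ in the copy. Read off its set bits in order, stopping if the capacity is exceeded. Encode the new row in a spare $O(K)$-bit area, which replaces the trial's old rows at the end.

One row costs $O(1+K/u)$ word operations plus time linear in the length of its slot. There are at most $4\kappa=O(u)$ rows, so their total cost is $O(K)$.

Step 3 runs `List` at level $q$, where $W2^{-q}\le2$. It also costs $O(K+\log u)$ per test function. A whole batch therefore takes time
$$O\big(\kappa^{d-1}(Bu+RK+R\log u)\big),\tag2$$
for every outcome of the random choices.

Use two buffers, and spread the work on one batch evenly over the next $B$ arrivals. Dividing (2) by $B$ and using $RK/B\le R+u$ gives the update bound.

A query processes at most two batches. It then finds the median by counting, in time $O(K+R)$. Since $Y\le K/2$, the logarithms in $\hat s(Y)$ need only $O(\kappa)$ terms of their power series in $O(\kappa)$-bit arithmetic. □

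**Correctness proof.** Fix a nonempty stream and the positions of the queries. This fixes the sequence of bundles up to the query under consideration, and their union is $A$. Let $A_i$ be the union of the bundles with label at most $i$, and let $q^*$ be the last label.

**Lemma 6.** *With probability at least $1-\delta/2$,*
$$2^{q^*}\le32F\qquad\text{and}\qquad|A_{q^*-j}|\le C_12^{q^*-j/2}\ \text{ for all }j\ge0.$$

*Proof.* Call the period during which $q=i$ *phase $i$*. We may imagine that the test functions of all phases are drawn in advance, independently between phases. Put $k=\lceil\log F\rceil+4$, so that $16F\le2^k<32F$.

*Labels do not exceed $k$.* Since $W\le2F$, step 1 never raises $q$ above $\lceil\log F\rceil$. A label above $k$ therefore requires phase $k$ to end in step 4. In that case more than half of its test samples meet $A$. One test sample does so with probability at most $2\pi_kF\le\frac14$, where the factor 2 accounts for reducing the seed modulo $M$. By Lemma 3, this event has probability at most $3e^{-cR}$.

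*No phase covers too much.* Fix $i=k-j\ge0$ with $j\ge0$, and put $z=8P2^{j/2}$. Let $D_i$ be the union of the bundles with label exactly $i$. We bound the probability that
$$|D_i|>(z+2)2^i.\tag3$$
This is impossible for $i\ge m$, so assume $i<m$.

Condition on the history up to the start of phase $i$. Beginning at that position in the sequence, take the shortest run of bundles whose union $X$ has at least $z2^i$ points. If there is no such run, (3) fails. The set $X$ does not depend on the test functions of phase $i$.

A bundle with label $i$ has at most $2^{i+1}$ points. So (3) implies that the whole run has label $i$ and is followed by another bundle with label $i$. Then step 4 did not end the phase after the run, so at least half of the test samples miss $X$. By Lemma 1 and Chebyshev's inequality, one test sample misses $X$ with probability at most
$$\frac{2P}{\pi_i|X|}\le\frac{2P}z=\frac{2^{-j/2}}4.$$
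By Lemma 3, (3) has probability at most $\min\{2^{-j/2},3e^{-cR}\}$.

*Combining the bounds.* The failure probabilities above sum to $O(Re^{-cR})$, which is at most $\delta/2$ by the choice of $R$. Outside these events, $q^*\le k$, and $|D_i|\le9P\,2^{(k+i)/2}$ for every $i\le k$. Summing a geometric series gives
$$|A_i|\le32P\,2^{(k+i)/2}\qquad(i\le k).$$
Taking $i=q^*$ and using $F>2^{k-5}$, we obtain $2^{(k-q^*)/2}\le2^{10}P$. Taking $i=q^*-j$ now gives $|A_{q^*-j}|\le2^{15}P^2\,2^{q^*-j/2}$. Finally, $2^{q^*}\le2^k<32F$. □

**Theorem 4.** *The output $Z$ satisfies $\Pr[|Z-F_0|>\varepsilon F_0]\le\delta$.*

*Proof.* Condition on an outcome of the counter that satisfies Lemma 6. All labels are now fixed, as is the final level $t=\ell(q^*)$. The randomness of the sketch is unaffected. Consider one trial, and suppose first that $a'$ and $b$ are exactly uniform.

*Row $t$ loses nothing.* Since $t\ge q^*-\kappa+\gamma$, Lemmas 1 and 6 give
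$$\mathrm E\,|S_t\cap A_{q^*-j}|\le2C_1K\,2^{-\gamma-j/2}.$$
By Markov's inequality and a union bound, we have
$$|S_t\cap A_{q^*-j}|\le K\,2^{-1-j/4}\quad\text{for all }j\ge0\tag4$$
except with probability $4C_12^{-\gamma}\sum_{j\ge0}2^{-j/4}\le26C_12^{-\gamma}\le0.01$.

Assume (4). While a bundle with label $q^*-j$ is processed, we have $0\le t-\ell\le j$. If $t-\ell\ge4\kappa$, then (4) shows that no point of $S_t$ has appeared, so the unstored row is correctly empty. Otherwise, (4) bounds the size of row $t$ by $K2^{-1-(t-\ell)/4}\le\mathrm{cap}(t-\ell)$.

Thus row $t$ never overflows. At the query it contains exactly the bins of $S_t\cap A$. Moreover, $s=|S_t\cap A|$ is at most $K/2$.

*The sample has the right size.* If $t=0$, then $s=F$. Otherwise $t=q^*-\kappa+\gamma$, and Lemma 6 gives $\pi_tF\ge K2^{-\gamma-5}$. By Lemma 1,
$$\Pr\big[|s-\pi_tF|>\tfrac\varepsilon8\pi_tF\big]\le\frac{64P\,2^{\gamma+5}}{\varepsilon^2K}\le0.01$$
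for large $C$.

*The bins reveal the sample size.* Fix $h$ satisfying (4). The function $g$ is injective on the $s$ values of $h$ on $S_t\cap A$, except with probability at most $s^2/K^3\le0.01$. The function $G$ has the required independence except with probability $0.01$. By Lemma 2, except with a further probability $0.01$, applying $\hat s$ to the size of row $t$ estimates $s$ within relative error $40/\sqrt K\le\varepsilon/8$.

Call the trial bad if its estimate, divided by $\pi_t$, lies outside
$$\big[(1-\varepsilon/8)^2F,\ (1+\varepsilon/8)^2F\big].$$
We have shown that this has probability at most $0.05$. With the actual distribution of $a'$ and $b$, it has probability at most $0.1$.

By Lemma 3, fewer than half of the trials are bad, except with probability $3e^{-cR}\le\delta/2$. Since $\hat s$ is increasing, the median estimate then lies in the same range. Including Lemma 4 and the numerical error,
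$$(1-\varepsilon/8)^3F_0\le Z\le(1+\varepsilon/8)^4F_0.$$
This implies $|Z-F_0|\le\varepsilon F_0$. □

Theorems 2, 3 and 4 together prove the Main Theorem.

## 4 Extension: Max-Dominance Norm Problem

In the Max-Dominance Norm Problem [7], each stream item assigns a weight in $\{1,\dots,U\}$ to one of $J$ positions. The goal is to estimate the sum, over all positions, of the largest weight assigned there. A position that receives no weight contributes 0. We also consider the version in which an item assigns its weight to every position of a box in $[U]^d$.

**Theorem 5.** *Let $U\ge4$ and $0<\varepsilon,\delta\le\frac12$.*

1. *If $\varepsilon^{-2}\log\frac1\delta\le JU$, the max-dominance norm can be $(\varepsilon,\delta)$-approximated in $O(\varepsilon^{-2}\log\frac1\delta+\log(JU))$ bits. With $\Theta(\log(JU))$-bit words, the worst-case update time is $O(\log(JU)+\log\frac1\delta\log\log(JU))$.*
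2. *For fixed $d$ and $\varepsilon^{-2}\log\frac1\delta\le U^{d+1}$, the version with boxes can be $(\varepsilon,\delta)$-approximated within the bounds of the Main Theorem for dimension $d+1$.*

*Proof.* For the first part, use the reduction of [20]: a weight $w$ at position $j\in[J]$ becomes the interval $\{jU,\dots,jU+w-1\}$. For the second, a box $Q$ of weight $w$ becomes $Q\times[w]$. In both cases, the size of the union equals the norm. □

## 5 Further Work

Our constants grow at least exponentially with $d$. We do not know whether $O(\varepsilon^{-2}\log\frac1\delta+d\log U)$ bits suffice when the update time must be polynomial in $d$, $\log U$, $1/\varepsilon$ and $\log\frac1\delta$. For fixed $d$, it would be useful to make queries as fast as updates without increasing the space. Finally, the counter and the rows both rely on the union only growing, so our method does not support deletions.
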